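# Reducing Functional Identifiability to Identifiability With Shared Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a theorem of Chen and Darwiche on causal graphs in which some variables are unknown functions of their parents. If positivity is assumed only for each treatment, the theorem says that this knowledge is worth exactly as much as observing every variable that the observed ones determine. We give a self-contained proof that simplifies the original in two ways. First, it never changes the causal graph, so it needs no theory of variable elimination. Second, it makes a variable functional by one construction in which two models share a noise variable, so it needs no repair of parameters that the data leave undetermined. The same tools give the other three identifiability theorems of their paper.

## 1 Introduction

A causal effect describes how outcomes $\mathbf Y$ respond when treatments $\mathbf X$ are set by an intervention, as when one asks how a harvest would change if a field were irrigated. The effect is *identifiable* if it is determined by the causal graph and the distribution of the observed variables $\mathbf V$ [Pearl, 2009]. Complete tests are known under suitable positivity assumptions [Huang and Valtorta, 2006; Shpitser and Pearl, 2006].

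Knowledge beyond the graph can make more effects identifiable. Tikka et al. [2019] showed this for context-specific independence. Chen and Darwiche [2024a] showed it for *functional dependencies* and named the resulting notion *F-identifiability*; see [Chen and Darwiche, 2024b] for other types of constraints. Their development culminates in a complete reduction of F-identifiability to identifiability, Theorem 18 in the arXiv version of [2024a], whose numbering we follow. This is the theorem we prove.

The only earlier proof we know is theirs, and it has four parts.

1. An elimination operation is defined on Bayesian networks and shown to preserve marginals and causal effects, using results of Darwiche [2020].
2. Two elimination theorems remove certain hidden variables and put them back as observed ones.
3. A two-step construction makes a variable functional when it has a hidden parent.
4. A three-step construction does so when the variable and its parents are observed. It begins with an extremal argument on network polynomials, which rewrites the parameters at parent instantiations of probability zero.

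We replace the first two parts by one short lemma and the last two by another. We keep two ideas from their proof: letting a variable copy its parents, and moving noise into parents from the bottom up. Representing noise by a response variable is classical [Balke and Pearl, 1994], as is absorbing it into a hidden variable; see, e.g., [Fraser, 2019, Lemma 8]. Karvanen [2026] studies other transformations of counterexamples to identifiability.

What is new is the choice of noise. A response variable holds one sample for each parent instantiation of one model. Ours holds one sample for each *distinct conditional distribution* that occurs in *either* of two models. This is an instance of the familiar coupling in which equal distributions receive equal samples. Here it lets us reveal the noise without distinguishing the models, which makes the extremal argument unnecessary.

Section 2 fixes the definitions. Section 3 introduces two operations, *forwarding* and *noise sharing*. Section 4 states the theorem and its companions, and Section 5 concludes. The proofs are in the Appendix and use no outside results.

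## 2 Technical Preliminaries

Every variable has finitely many states. We write $S$ for a variable, $s$ for a state, $\mathbf S$ for a set of variables and $\mathbf s$ for an instantiation. The indicator of a statement is written $[\,\cdot\,]$.

### 2.1 Bayesian Networks and Interventions

A Bayesian network (BN) on a directed acyclic graph $G$ has a conditional probability table (CPT) $f_S(s\mid\mathbf p)$ for each variable $S$ with parents $\mathbf P$. We call each distribution $f_S(\cdot\mid\mathbf p)$ a *row*. A variable is *functional* if all its rows are point masses. For an instantiation $\mathbf a$ of all variables, the observational and interventional distributions are

$$
\Pr(\mathbf a)=\prod_S f_S,\qquad {\Pr}_{\mathbf x}(\mathbf a)=[\mathbf a\text{ agrees with }\mathbf x]\prod_{S\notin\mathbf X}f_S, \tag{1}
$$

with each CPT evaluated at $\mathbf a$. Summing out the proper descendants of $S$ from the bottom up, and then the remaining variables outside $\{S\}\cup\mathbf P$, gives

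$$
\Pr(s,\mathbf p)=f_S(s\mid\mathbf p)\Pr(\mathbf p). \tag{2}
$$

### 2.2 Identifiability and F-Identifiability

Fix $G$, observed variables $\mathbf V\supseteq\mathbf X\cup\mathbf Y$, a set $\mathbf W$ of non-root variables, and a set $\mathcal C$ of positivity constraints on $\mathbf V$. A constraint $\Pr(\mathbf S\mid\mathbf Z)>0$ requires $\Pr(\mathbf s,\mathbf z)>0$ for all $\mathbf s$ whenever $\Pr(\mathbf z)>0$. Our main case is *treatment positivity*,

$$
\mathcal C=\{\Pr(X)>0 : X\in\mathbf X\}.
$$

Throughout, $\mathbf O$ is a set of variables containing $\mathbf X$, $\mathbf Y$ and all variables mentioned by $\mathcal C$.

**Definition 1 (Witness).** A *witness over* $\mathbf O$ is a pair of BNs $M^1,M^2$ on $G$ that give the same states to the variables in $\mathbf O$ and satisfy:

- *Agreement:* $\Pr^1(\mathbf O)=\Pr^2(\mathbf O)$.
- *Positivity:* both distributions satisfy $\mathcal C$.
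- *Different effects:* $\Pr^1_{\mathbf x}(\mathbf y)\ne\Pr^2_{\mathbf x}(\mathbf y)$ for some $\mathbf x,\mathbf y$.

It is an *F-witness* if every variable in $\mathbf W$ is functional in both BNs.

The causal effect of $\mathbf X$ on $\mathbf Y$ is *identifiable* wrt $\langle G,\mathbf O,\mathcal C\rangle$ if there is no witness over $\mathbf O$. It is *F-identifiable* wrt $\langle G,\mathbf O,\mathcal C,\mathbf W\rangle$ if there is no F-witness over $\mathbf O$.

These are the notions of Chen and Darwiche [2024a], with the same conventions. Roots are excluded from $\mathbf W$, and the states of variables are not fixed in advance. Their proof, like ours, enlarges the state sets of observed variables, including treatments and outcomes.

## 3 Forwarding and Noise Sharing

Both operations below leave the graph unchanged. The first passes the evaluation of a function from a variable to its children. It is the copying construction from the proof of Theorem 11 in [Chen and Darwiche, 2024a], used without elimination.

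**Definition 2 (Forwarding).** Suppose that $H=h(\mathbf P)$ in a BN, where $\mathbf P$ are the parents of $H$. *Forwarding at* $H$ changes the BN as follows. The states of $H$ become the instantiations of $\mathbf P$, and $H$ copies $\mathbf P$. Each child of $H$ applies $h$ to the state of $H$ before consulting its old CPT.

**Lemma 3.** *Let $H\in\mathbf W\setminus\mathbf O$ have all its parents in $\mathbf O$. Forwarding at $H$ in both BNs turns an F-witness over $\mathbf O$ into an F-witness over $\mathbf O\cup\{H\}$.*

For example, suppose that $H=A$ in one BN and $H=1-A$ in the other, where $A$ is an observed bit. Observing $H$ would distinguish the BNs. After forwarding, $H=A$ in both, and in the second BN the children of $H$ perform the negation.

The second operation passes randomness from a variable to one of its parents. It acts on two BNs together.

**Definition 4 (Noise Sharing).** Let $M^1,M^2$ be BNs on $G$, let $W$ have parents $\mathbf P$, and let $T\in\mathbf P$. Let $\mathcal R$ be the set of distinct distributions that occur as rows of $f^1_W$ or $f^2_W$. Let $N=(N_\mu)_{\mu\in\mathcal R}$ consist of independent samples $N_\mu\sim\mu$, each ranging over the support of $\mu$. Thus $N$ has finitely many states, with probabilities $q(n)=\prod_\mu\mu(n_\mu)>0$. *Noise sharing along* $T\to W$ changes each $M^i$ as follows.

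- $T$ also draws $N$. Its states are the pairs $(t,n)$ and its CPT is $f^i_T(t\mid\cdot)\,q(n)$.
- $W$ takes the value $n_\mu$, where $\mu=f^i_W(\cdot\mid\mathbf p)$ is the row it would have used.
- The other children of $T$ ignore $n$.

Afterwards $W$ is functional, and no variable other than $T$ has ceased to be functional.

**Lemma 5.** *Noise sharing along $T\to W$ turns a witness over $\mathbf O$ into a witness over $\mathbf O$ in each of the following cases:*

*(a) $T\notin\mathbf O$;*

*(b) $W$ and all its parents are in $\mathbf O$, and $\mathcal C$ is treatment positivity.*

To illustrate (b), take observed bits with edges $A\to X$, $A\to Y$ and $X\to Y$. In both BNs, let $A$ be uniform and $X=A$. Let $\mu(1)=1/2$ and $\nu(1)=1/4$. In $M^1$, every row for $Y$ is $\mu$. In $M^2$, the row is $\mu$ if $x=a$ and $\nu$ otherwise. This is a witness, with $\Pr_x(Y=1)$ equal to $1/2$ and $3/8$ respectively.

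The usual response variable for $Y$ has different distributions in the two BNs, so storing it in $A$ would destroy agreement. Noise sharing along $A\to Y$ stores $(N_\mu,N_\nu)$ in both. Without an intervention, both BNs set $Y=N_\mu$. The second reads $N_\nu$ only when an intervention makes $X\ne A$.

## 4 Reducing F-Identifiability to Identifiability

Let $\mathbf V'$ be the *closure* of $\mathbf V$: starting from $\mathbf V$, keep adding any variable of $\mathbf W$ whose parents are all present, until none can be added.

**Theorem 6** (Chen and Darwiche [2024a, Theorem 18])**.** *Let $\mathcal C=\{\Pr(X)>0:X\in\mathbf X\}$. The causal effect of $\mathbf X$ on $\mathbf Y$ is F-identifiable wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ iff it is identifiable wrt $\langle G,\mathbf V',\mathcal C\rangle$.*

Treatments and outcomes may belong to $\mathbf W$, and hidden variables may occur anywhere in $G$. One direction is a repeated use of Lemma 3, and the other is a repeated use of Lemma 5.

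The other three identifiability theorems of that paper allow arbitrary positivity constraints. Our proof of Theorem 6 does not use them, but they follow from the same tools. The first is their Theorem 17.

**Proposition 7.** *If each variable in $\mathbf W$ has a parent outside $\mathbf V$, then F-identifiability wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ is equivalent to identifiability wrt $\langle G,\mathbf V,\mathcal C\rangle$.*

To *eliminate* a variable, join each of its parents to each of its children and delete it. The next statement contains their Theorems 13 and 15, and its proof is a condensed form of their argument.

**Proposition 8.** *Let $\mathbf Z\subseteq\mathbf W$ contain no treatment, no outcome and no variable mentioned by $\mathcal C$. Suppose that each observed member of $\mathbf Z$ has only observed parents. Let $G'$ result from eliminating $\mathbf Z$ in any order. Then F-identifiability wrt $\langle G,\mathbf V,\mathcal C,\mathbf W\rangle$ is equivalent to F-identifiability wrt $\langle G',\mathbf V\setminus\mathbf Z,\mathcal C,\mathbf W\setminus\mathbf Z\rangle$.*

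## 5 Conclusion

We proved the reduction of F-identifiability to identifiability using two local changes to a pair of BNs. Forwarding shows that observing a functional variable with observed parents does not help identification. Noise sharing shows that, once all such variables are observed, the functional dependencies give no further help. The restriction to treatment positivity enters at one point only: a treatment that stores independent noise must still give positive probability to each of its states.

## Appendix: Proofs

### Proof of Lemma 3

Let $H=h^i(\mathbf P)$ in $M^i$. Since $H\notin\mathbf X$, its CPT appears in both products in (1). Summing out $H$ therefore has the same result before and after forwarding: it substitutes $h^i(\mathbf p)$ into the old CPTs of the children of $H$. So $\Pr^i(\mathbf O)$ and every $\Pr^i_{\mathbf x}(\mathbf Y)$ are unchanged. Functional variables remain functional. In both new BNs, $H$ is a copy of $\mathbf P\subseteq\mathbf O$, so agreement on $\mathbf O$ gives agreement on $\mathbf O\cup\{H\}$. ∎

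### Proof of Lemma 5

We mark the new distributions with a tilde. A full instantiation of a new BN is a pair $(\mathbf a,n)$, where $\mathbf a$ uses the old states. Let $w,\mathbf p$ be the values of $W$ and its parents in $\mathbf a$, and put $\mu=f^i_W(\cdot\mid\mathbf p)$. In the product of all CPTs, noise sharing replaces the factor $\mu(w)$ by

$$
q(n)\,[n_\mu=w]=\mu(w)\,q(n\mid N_\mu=w),
$$

where the conditional probability is taken to be $0$ if $\mu(w)=0$. Hence

$$
\widetilde{\Pr}^{\,i}(\mathbf a,n)={\Pr}^i(\mathbf a)\,q(n\mid N_\mu=w). \tag{3}
$$

Summing over $n$ returns $\Pr^i(\mathbf a)$. In case (a), the distribution of $\mathbf O$ is thus unchanged, which gives agreement and positivity.

*Agreement in case (b).* Since $w$ and $\mathbf p$ are part of $\mathbf o$, summing (3) over the variables outside $\mathbf O$ gives

$$
\widetilde{\Pr}^{\,i}(\mathbf o,n)={\Pr}^i(\mathbf o)\,q(n\mid N_\mu=w).
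$$

The first factor does not depend on $i$. If it is nonzero, then $\Pr^i(\mathbf p)>0$, so $\mu=\Pr^i(W\mid\mathbf p)$ by (2). The old BNs agree on this conditional distribution, so the second factor does not depend on $i$ either.

*Positivity in case (b).* Only $T$ has new states, and the other variables keep their joint distribution. Applying (2) to $T$ and summing over its parents gives $\widetilde{\Pr}^{\,i}(t,n)=\Pr^i(t)\,q(n)$. This is positive if $T\in\mathbf X$.

*Different effects in both cases.* For all old instantiations $\mathbf x,\mathbf y$,

$$
{\Pr}^i_{\mathbf x}(\mathbf y)=
\begin{cases}
\widetilde{\Pr}^{\,i}_{\mathbf x}(\mathbf y) & \text{if } T\notin\mathbf X,\\[3pt]
\sum_n q(n)\,\widetilde{\Pr}^{\,i}_{\mathbf x,n}(\mathbf y) & \text{if } T\in\mathbf X.
\end{cases} \tag{4}
$$

Here the intervention $\mathbf x,n$ sets $T$ to $(t,n)$, with $t$ taken from $\mathbf x$. If $T\in\mathbf Y$, the event $\mathbf y$ constrains only the first coordinate of $T$.

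To verify (4), use the second product in (1). The factor $q(n)$ comes from the CPT of $T$ in the first line of (4), and is supplied explicitly in the second. If $W\notin\mathbf X$, summing over $n$ gives $\sum_n q(n)[n_\mu=w]=\mu(w)$, the old factor of $W$. If $W\in\mathbf X$, then $W$ contributes no factor and the sum is $\sum_n q(n)=1$. In each case we recover the old product.

Since $q$ does not depend on $i$, (4) shows that if the new BNs had the same causal effects, so would the old ones. ∎

### Proof of Theorem 6

We show that there is an F-witness over $\mathbf V$ iff there is a witness over $\mathbf V'$.

Given an F-witness over $\mathbf V$, apply Lemma 3 to each variable as it is added to the closure. The result is a witness over $\mathbf V'$.

Conversely, take a witness over $\mathbf V'$. For each $W\in\mathbf W$, choose a parent $T_W$, outside $\mathbf V'$ if possible. If this is impossible, then all parents of $W$ lie in $\mathbf V'$, and so does $W$ by the definition of the closure. Thus Lemma 5 applies to every edge $T_W\to W$ with $\mathbf O=\mathbf V'$.

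Apply it to the variables of $\mathbf W$ in reverse topological order. The step for $W$ makes $W$ functional. The only variable that can cease to be functional is $T_W$, which has not yet been treated. We therefore end with an F-witness over $\mathbf V'$, which is also an F-witness over $\mathbf V\subseteq\mathbf V'$. ∎

### Proof of Proposition 7

Every F-witness is a witness. Conversely, take a witness over $\mathbf V$ and choose a parent $T_W\notin\mathbf V$ for each $W\in\mathbf W$. Applying Lemma 5(a) in reverse topological order, as above, gives an F-witness over $\mathbf V$. ∎

### Proof of Proposition 8

Eliminating one $Z\in\mathbf Z$ creates no new roots. If another observed member of $\mathbf Z$ is a child of $Z$, then $Z$ is observed, so the parents it inherits from $Z$ are observed too. The hypotheses thus persist, and we may assume $\mathbf Z=\{Z\}$. Let $\mathbf P$ be the parents of $Z$, and let $\mathbf O=\mathbf V\setminus\{Z\}$.

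Given a BN on $G$ with $Z=h(\mathbf P)$, delete $Z$ and substitute $h(\mathbf p)$ into the CPTs of its children. By (1), this gives a BN on $G'$ with the same $\Pr(\mathbf O)$ and the same causal effects. Conversely, given a BN on $G'$, let $Z$ copy $\mathbf P$, and let each child of $Z$ read from $Z$ the parents that it has only in $G'$. This gives a BN on $G$ with $Z$ functional, from which substitution recovers the given BN.

Both maps keep the other functional variables functional. So $G$ has an F-witness over $\mathbf O$ iff $G'$ has one, with $\mathbf W\setminus\{Z\}$ in place of $\mathbf W$. If $Z$ is hidden, then $\mathbf O=\mathbf V$. If $Z$ is observed, Lemma 3 shows that $G$ has an F-witness over $\mathbf O$ iff it has one over $\mathbf V$. ∎
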